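\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,tikz}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\bar{F}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\g}{\mathrm{g}}
\DeclareMathOperator{\cov}{Cov}

\begin{document}
\title{On the Uniqueness of Pure and Mixed Equilibria in Cournot Competition with Demand Uncertainty and Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Cournot markets with non-negative prices, a continuously distributed demand intercept of finite mean, and any number of firms with different convex, strictly increasing costs. We give an explicit condition on the distribution that is necessary and sufficient for every such market to have a unique pure equilibrium. We then show that if the distribution has decreasing generalized mean residual demand (DGMRD), no firm randomizes in equilibrium, although expected profits need not be quasi-concave against randomizing rivals. Both results extend to bounded, smooth inverse demand functions that decrease to zero. In particular, the log-concave ones give a unique equilibrium in mixed strategies. If the price may be unbounded, DGMRD excludes mixing in all markets if and only if revenue stays bounded near zero output. Otherwise, with sufficiently many identical firms and constant marginal cost, every profit above the Cournot profit is earned in some mixed equilibrium.
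\end{abstract}

{\small\noindent\textbf{Keywords:} Cournot competition, demand uncertainty, equilibrium uniqueness, mixed strategies, mean residual demand\\
\textbf{JEL Classification:} C72, D43, L13}

\section{Introduction}
\cite{LM19}, following \cite{Lag06}, study Cournot firms that choose their outputs before they learn the intercept of a linear demand curve. Since the price cannot be negative, the expected price is convex in total output and there may be several equilibria. They prove that identical firms with constant marginal cost have a unique symmetric pure equilibrium if the intercept has decreasing mean residual demand (DMRD) or an increasing generalized failure rate (IGFR), and they expect that little room is left for weaker conditions. This raises two questions. Where exactly does uniqueness end? And is the equilibrium still unique when firms may randomize? The second question is a real one, because these conditions make profit quasi-concave only against a deterministic rival output.

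In this note, we allow any number of firms with different convex, strictly increasing costs. Theorem~\ref{thm:exact} answers the first question: for continuous distributions with finite mean, it gives a necessary and sufficient condition for every market to have a unique pure equilibrium. When there is a piecewise continuous density, the condition is, up to a borderline case, a piecewise linear bound on the generalized failure rate in terms of the elasticity of the expected price (Corollary~\ref{cor:frontier}). The bound agrees with the decreasing generalized mean residual demand (DGMRD) condition exactly at integer elasticities.

Theorem~\ref{thm:mixed} answers the second question in the affirmative for all DGMRD distributions, and hence for all DMRD and IGFR distributions. Its proof rests on a covariance inequality that needs no shape restriction on demand (Lemma~\ref{lem:cov}). Neither theorem uses the convexity of the expected price. Both apply to the deterministic Cournot model with a bounded, smooth inverse demand that decreases to zero, and Theorem~\ref{thm:mixed} covers the log-concave case. Theorem~\ref{thm:folk} then determines, for DGMRD inverse demand, how fast the price may grow at zero output. Mixing is excluded in all markets if and only if revenue is bounded there. For instance, with price $x^{-\gamma}$ and $n>\gamma>1$ identical firms with constant marginal cost, there is one pure equilibrium but a continuum of mixed ones, with arbitrarily large profits. We do not determine the exact boundary for mixed equilibria outside the DGMRD class (Remark~\ref{rem:gap}).

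Sufficient conditions for a unique \emph{pure} equilibrium have a long history, see \cite{Am96} and \cite{Ew14}. The closest are those of \cite{MQ13}, whose concave integrated price flexibility is the DGMRD property in the present notation, and of \cite{MS19}, who allow unbounded prices. \cite{KM87} and \cite{GS91} give conditions that are checked at the equilibria of a given market. Conditions that are necessary and sufficient over classes of oligopolies are the subject of \cite{Qu08}. The shape ``concave while increasing'', which appears in our conditions, is the demi-concavity from which \cite{MQ18} derive pure uniqueness. We claim no novelty for the pure-strategy part of Theorem~\ref{thm:mixed}, but we are not aware of an earlier statement of the condition in Theorem~\ref{thm:exact}. \cite{Ha26} solves an analogous problem for splittable congestion games.

Less is known about \emph{mixed} equilibria. They are excluded when payoffs are strictly concave and, in duopoly with log-concave demand, by the order methods of \cite{Am96}. Uniqueness of correlated equilibrium, which is a stronger conclusion, is known for linear demand \citep{Liu96}, for certain nonlinear specifications \citep{Yi97}, and under concavity or monotonicity hypotheses on the game \citep{Ne97,Ui08,EMN09}; see also \cite{SW26}. The games in Theorem~\ref{thm:mixed} need not be concave, and the number of firms and their asymmetry are unrestricted. Theorem~\ref{thm:folk} is a Cournot counterpart of the folk theorem of \cite{BM99} for one-shot Bertrand games, which is also driven by unbounded revenue.

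\subsection{Outline}
Section~\ref{sec:model} sets up the model and introduces the conditions on demand. Section~\ref{sec:pure} characterizes uniqueness in pure strategies. Section~\ref{sec:mixed} treats mixed strategies and unbounded prices.

\section{Model and Definitions}\label{sec:model}
\subsection{Cournot Model}
Firms $i=1,\dots,n$ choose outputs $x_i\ge0$, with total $X:=\sum_i x_i$, and sell at the price $(\alpha-X)_+$. The intercept $\alpha\ge0$ has finite mean and a continuous distribution function $F$, with tail $\F:=1-F$. The expected price at total output $x$ is
\begin{equation}\label{eq:price}
P(x)=\ex(\alpha-x)_+=\int_x^\infty \F(u)\,\mathrm{d}u .
\end{equation}
We use only a few properties of \eqref{eq:price}. A \emph{price function} is a locally Lipschitz map $P:(0,\infty)\to[0,\infty)$ that tends to $0$ at infinity and for which there is $H\in(0,\infty]$ such that
\begin{itemize}[itemsep=0cm]
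\item $P$ is continuously differentiable on $(0,H)$, with $q:=-P'>0$, and
\item $P=0$ on $[H,\infty)$, where we set $q:=0$.
\end{itemize}
If $P$ is bounded, we put $P(0):=P(0+)$. The function \eqref{eq:price} is a bounded price function with $q=\F$, and $H$ is the upper end of the support of $\alpha$.

A \emph{market} consists of a number $n\ge1$ of risk neutral firms and convex, strictly increasing cost functions $C_i:[0,\infty)\to[0,\infty)$ with $C_i(0)=0$.\footnote{If $P$ is bounded, a kink after which marginal cost exceeds $P(0)$ acts as a capacity constraint. We exclude zero costs, since for $H<\infty$ they allow trivial equilibria with price zero.} Firm $i$ earns $x_iP(X)-C_i(x_i)$ if $x_i>0$, and $0$ otherwise. An \emph{equilibrium} is a profile of independent random outputs such that each $x_i$ almost surely maximizes firm $i$'s expected profit against the others. It is \emph{pure} if all outputs are deterministic, and \emph{properly mixed} otherwise. Firm $i$ is \emph{active} if $x_i>0$ with positive probability.

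Average costs are non-decreasing, so there is $M$ with $P(M)<C_i(M)/M$ for all $i$. Any output of at least $M$ makes a loss, and therefore equilibrium outputs are bounded. We write $C'_-$ and $C'_+$ for one-sided derivatives.

\begin{lemma}\label{lem:foc}
Let a firm with cost $C$ face a bounded random rival output $Y\ge0$. For $s>0$, put $G(s):=\ex P(s+Y)$, $B(s):=\ex\, q(s+Y)$ and $u(s):=sG(s)-C(s)$. If $s>0$ is an optimal output, then
\begin{enumerate}[itemsep=0cm,label=(\roman*)]
\item $u(s)>0$, $B(s)>0$, and $G$ is strictly decreasing on $(0,s]$;
\item $0<C'_-(s)\le G(s)-sB(s)\le C'_+(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $u(s)\ge0$, we have $G(s)\ge C(s)/s>0$. Thus $s+Y<H$ with positive probability, which gives the claims on $B$ and $G$. As average cost is non-decreasing, $u(s)\ge u(s/2)>0$.

For (ii), note that $C'_-(s)\ge C(s)/s>0$. For every $x>0$, including $x=H$,
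\[
\lim_{\delta\downarrow0}\frac{P(x+\delta)-P(x)}{\delta}=-q(x),\qquad
\limsup_{\delta\downarrow0}\frac{P(x)-P(x-\delta)}{\delta}\le -q(x).
\]
The quotients are uniformly bounded on the range of $s+Y$. By dominated convergence and Fatou's lemma, the same relations hold at $s$ with $G,B$ in place of $P,q$. Now $u(s+\delta)\le u(s)$ gives the upper bound on $G(s)-sB(s)$, and $u(s-\delta)\le u(s)$ gives the lower bound.
\end{proof}
In particular, an active firm earns a positive profit and almost surely has a positive output.

\subsection{Probabilistic Notions}
On $(0,H)$, let $\m(x):=P(x)/q(x)$ and $\ell(x):=\m(x)/x$. In the model \eqref{eq:price}, $\m(x)=\ex(\alpha-x\mid\alpha>x)$ is the \emph{mean residual demand} and $\ell$ is the \emph{generalized mean residual demand} \citep{LM18}. The reciprocal $1/\ell$ is the elasticity of the expected price with respect to output. We call $P$, or $\alpha$, \emph{DMRD} if $\m$ is non-increasing, which means that $P$ is log-concave, and \emph{DGMRD} if $\ell$ is non-increasing. If $\alpha$ has a density $f$, its \emph{generalized failure rate} is $\g(x):=xf(x)/\F(x)$, and $\alpha$ is \emph{IGFR} if $\g$ is non-decreasing. Each of DMRD and IGFR implies DGMRD \citep{Be98,LM18}.

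For real $k>0$ and $z\ge0$, define
\[
\Lambda_k(x):=\m(x)-\frac xk,\qquad
\Psi_{k,z}(x):=P(x)-\frac{x-z}{k}\,q(x),\qquad \Psi_k:=\Psi_{k,0}.
\]
For integer $k$, $\Psi_{k,z}(x)$ is the marginal revenue of each of $k$ equal firms when total output is $x$ and the remaining firms produce $z$. It vanishes for $x\ge H$, and on $(0,H)$ it equals $q(x)(\Lambda_k(x)+z/k)$. We say that \emph{condition} $(\mathrm U_k)$ holds if, for all $0<x<y<H$,
\begin{align}
\Psi_k(y)>0\ &\Longrightarrow\ \Psi_k(x)>\Psi_k(y),\label{eq:a}\\
\Lambda_k(x)\le0\ &\Longrightarrow\ \Lambda_k(y)\le\Lambda_k(x).\label{eq:b}
\end{align}
We say that \emph{condition} (M) holds if \eqref{eq:a} holds for $k=1$ and, for all $0<x<y<H$,
\begin{equation}\label{eq:m}
\ell(x)\le1\ \Longrightarrow\ \ell(y)\le\ell(x).
\end{equation}
Thus (M) asks for strictly decreasing marginal revenue where demand is elastic, and for DGMRD only where it is inelastic.

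\begin{lemma}\label{lem:technical}
Let $P$ be a price function.
\begin{enumerate}[itemsep=0cm,label=(\roman*)]
\item If $P$ is DGMRD, or if $\Psi_1$ is strictly decreasing on $(0,H)$, then \emph{(M)} holds.
\item Condition \emph{(M)} implies $(\mathrm U_k)$ for every real $k\ge1$.
\item Condition $(\mathrm U_k)$ holds if and only if, for all $0<x<y<H$ and $0\le z\le x$,
\begin{equation}\label{eq:shift}
\Psi_{k,z}(y)>0\ \Longrightarrow\ \Psi_{k,z}(x)>\Psi_{k,z}(y).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Under DGMRD, use $\Psi_1=P\cdot(1-1/\ell)$. If $\Psi_1$ is strictly decreasing, use $1/\ell=1-\Psi_1/P$ on the set where $\Psi_1\le0$.

(ii) By \eqref{eq:m}, there is $x_1\in[0,H]$ such that $\ell>1$ on $(0,x_1)$ and $\ell$ is non-increasing on $(x_1,H)$. We have
\[
\Psi_k=\Big(1-\frac1k\Big)P+\frac1k\Psi_1=P\cdot\Big(1-\frac1{k\ell}\Big).
\]
The first expression shows that $\Psi_k$ is strictly decreasing on $(0,x_1)$. If $y>x_1$ and $\Psi_k(y)>0$, the second shows that it is strictly decreasing on $(x_1,y]$. By continuity, \eqref{eq:a} follows. If $\Lambda_k(x)\le0$, then $\ell(x)\le1/k\le1$. Hence $\Lambda_k(y)=y(\ell(y)-1/k)\le x(\ell(x)-1/k)=\Lambda_k(x)$, which is \eqref{eq:b}.

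(iii) Assume $(\mathrm U_k)$ and $\Psi_{k,z}(y)>0$. The function $D(\zeta):=\Psi_{k,\zeta}(x)-\Psi_{k,\zeta}(y)$ is affine, and
\[
D(x)=P(x)-P(y)+(y-x)q(y)/k>0 .
\]
If $\Lambda_k(y)>0$, then $D(0)>0$ by \eqref{eq:a}, so $D(z)>0$. Otherwise, put $z_0:=-k\Lambda_k(y)$, so that $0\le z_0<z\le x$. By \eqref{eq:b}, $\Lambda_k(x)\ge\Lambda_k(y)$. Hence $D(z_0)=q(x)(\Lambda_k(x)-\Lambda_k(y))\ge0$, and again $D(z)>0$.

Conversely, \eqref{eq:shift} with $z=0$ is \eqref{eq:a}. If \eqref{eq:b} fails at $x<y$, then $z:=-k\Lambda_k(x)$ lies in $[0,x)$ and $\Psi_{k,z}(x)=0<\Psi_{k,z}(y)$, which violates \eqref{eq:shift}.
\end{proof}

\section{Necessary and Sufficient Conditions}\label{sec:pure}
For comparison, the main result of \cite{LM19} reads as follows.

\begin{theorem}[\citealp{LM19}]
Let $\alpha$ have a density and let all firms have the same constant marginal cost $c\in[0,\ex\alpha)$. If $\alpha$ is DMRD or IGFR, there is a unique symmetric pure equilibrium.
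\end{theorem}

To find the exact condition, we first record what $(\mathrm U_k)$ implies for best responses and for pairs of equilibria.

\begin{lemma}\label{lem:pure}
Let $P$ be a price function.
\begin{enumerate}[itemsep=0cm,label=(\roman*)]
\item Assume $(\mathrm U_1)$, and let a firm with cost $C$ face a deterministic rival output $z$, where $z>0$ or $P$ is bounded. Then its profit is quasi-concave, and any $s>0$ with $C'_-(s)\le\Psi_{1,z}(z+s)\le C'_+(s)$ is optimal.
\item If $(\mathrm U_k)$ holds for every integer $k\ge1$, then every market has at most one pure equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The revenue $r(s):=sP(z+s)$ is continuous on $[0,\infty)$, has derivative $\Psi_{1,z}(z+s)$ for $0<s<H-z$, and vanishes for $s\ge H-z$. By \eqref{eq:shift}, $r'$ is positive exactly on an initial interval $(0,\bar s)$, where it is strictly decreasing. So profit is concave up to $\bar s$ and decreasing after $\bar s$. An output as in the statement lies in $(0,\bar s)$, and both claims follow.

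(ii) Let $(x_i)$ and $(x_i')$ be distinct pure equilibria with totals $X\le X'$. The set $S:=\{i:x_i'>x_i\}$ is non-empty; let $k:=|S|$. Firms in $S$ earn a positive profit in the second equilibrium. This implies $X'<H$. It also implies $X>0$, since otherwise they could profitably enter in the first equilibrium. For $i\in S$,
\begin{equation}\label{eq:compare}
P(X)-x_iq(X)\le C'_{i,+}(x_i)\le C'_{i,-}(x_i')\le P(X')-x_i'q(X'),
\end{equation}
and the right side is positive. Here we used Lemma~\ref{lem:foc} and, if $x_i=0$, the condition $P(X)\le C'_{i,+}(0)$. Clearly, \eqref{eq:compare} excludes $X=X'$. Put $z:=\sum_{i\notin S}x_i$ and $z':=\sum_{i\notin S}x_i'$, so that $z'\le z\le X$. Averaging \eqref{eq:compare} over $S$ gives
\[
\Psi_{k,z}(X)\le\Psi_{k,z'}(X')\le\Psi_{k,z}(X'),\qquad \Psi_{k,z}(X')>0,
\]
which contradicts \eqref{eq:shift}.
\end{proof}

\begin{theorem}\label{thm:exact}
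Let $P$ be a bounded price function, such as \eqref{eq:price}. The following are equivalent.
\begin{enumerate}[itemsep=0cm,label=(\roman*)]
\item Every market has exactly one pure equilibrium.
\item Every market whose costs are piecewise linear with at most one kink has at most one pure equilibrium.
\item Condition $(\mathrm U_k)$ holds for every integer $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (iii). A game with compact intervals as strategy sets, and with continuous payoffs that are quasi-concave in the own strategy, has a pure equilibrium \citep{De52,Fa52,Gl52}. By Lemma~\ref{lem:pure}, this applies on $[0,M]^n$ and the equilibrium is unique. So (iii) implies (i), and (i) trivially implies (ii). We now assume (ii) and prove \eqref{eq:shift} for every integer $k\ge1$.

\emph{Step 1: a fringe with fixed output.} Let $0<z<y<H$ and $\delta:=P(y)/2$. Choose $N\ge2$ with $(z/N)\max_{[z/2,y]}q<\delta$, and take $N$ firms with cost $\delta s+P(0)(s-z/N)_+$. Suppose that each of them produces $z/N$ and that total output is at most $y$. Then each is best responding: its marginal revenue exceeds $\delta$ at all smaller outputs, and beyond $z/N$ its marginal cost exceeds $P(0)$. We call these firms a \emph{fringe of size $z$}. A fringe of size $0$ is empty.

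\emph{Step 2: $k=1$.} Suppose that \eqref{eq:shift} fails at $(z,x,y)$. Then $\Lambda_1(y)+z>0$. Also $x>z$, because $\Psi_{1,x}(x)=P(x)>\Psi_{1,x}(y)$. Put
\[
z':=\max\Big\{z,\ -\inf_{(0,y]}\Lambda_1\Big\}.
\]
Since $-\Lambda_1(u)<u$ for all $u$, if $z'>z$, then the infimum is attained at some $x_0\in(z',y)$. In either case $b:=y-z'>0$. The revenue $r(s):=sP(z'+s)$ has derivative $q(z'+s)\big(\Lambda_1(z'+s)+z'\big)$, which is non-negative on $(0,b]$ and positive at $b$. So $b$ is the only maximizer of $r$ on $[0,b]$. Moreover, $r$ is not strictly concave on $[0,b]$. Indeed, if $z'=z$, then $r'(x-z)\le r'(b)$, and if $z'>z$, then $r'(x_0-z')=0<r'(b)$.

The least concave majorant of $r$ on $[0,b]$ is therefore strictly increasing, and it has an affine piece that touches $r$ at two points $s_1<s_2$. Let $c>0$ be the slope of this piece. Against $z'$, both $s_1$ and $s_2$ are optimal for a firm with cost $cs+P(0)(s-b)_+$. Together with a fringe of size $z'$, this firm forms a market with two pure equilibria, contrary to (ii). Hence $(\mathrm U_1)$ holds.

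\emph{Step 3: $k\ge2$.} Suppose that \eqref{eq:shift} fails at $(z,x,y)$. As before, $x>z$. By the intermediate value theorem, we may increase $x$ within $(z,y)$, if necessary, so that
\[
0<c_1:=\Psi_{k,z}(x)\le c_2:=\Psi_{k,z}(y).
\]
Put $s_1:=(x-z)/k$ and $s_2:=(y-z)/k$. Take a fringe of size $z$ and $k$ firms with cost $c_1s+(c_2-c_1)(s-s_1)_+$. If these $k$ firms all produce $s_j$, for $j=1$ or $j=2$, each has marginal revenue $c_j$, which is a subgradient of its cost at $s_j$. By Step~2 and Lemma~\ref{lem:pure}(i), each is best responding. This gives two pure equilibria, contrary to (ii).
\end{proof}

When there is a density, the conditions $(\mathrm U_k)$ combine into one inequality. For $t>0$, let
\[
\Gamma(t):=\min_{k=1,2,\dots}(k+1)\max\Big\{1,\frac tk\Big\}
=\begin{cases}2,& t\le1,\\[2pt] \min\{(1+1/k)\,t,\ k+2\},& k\le t\le k+1,\quad k=1,2,\dots\end{cases}
\]

\begin{corollary}\label{cor:frontier}
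Let $\alpha$ have a piecewise continuous density $f$. Every market has a unique pure equilibrium if and only if
\[
\g(x)\le\Gamma\big(1/\ell(x)\big)
\]
at every continuity point of $f$ in $(0,H)$, and there is no interval on which $\g$ equals a constant integer that exceeds $1+1/\ell$.
\end{corollary}
\begin{proof}
At continuity points of $f$, we have $\Psi_k'=(\F/k)(\g-k-1)$ and $\Lambda_k'=\g\ell-1-1/k$. Thus $(\mathrm U_k)$ implies that $\g\le k+1$ where $k\ell>1$, with equality on no interval, and that $\g\le(k+1)/(k\ell)$ where $k\ell\le1$. Conversely, assume these bounds. Then $\Psi_k$ is strictly decreasing on each component of $\{\Psi_k>0\}$, so no component has a left endpoint in $(0,H)$. Hence this set is an initial interval, and $\Lambda_k$ is non-increasing on its complement. This is $(\mathrm U_k)$. Now take all $k$ together and apply Theorem~\ref{thm:exact}.
\end{proof}

\begin{figure}[!htb]
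\centering
\begin{tikzpicture}[x=1.9cm,y=0.8cm]
\draw[->] (0,0)--(4.3,0) node[right] {$1/\ell$};
\draw[->] (0,0)--(0,5.5) node[above] {$\g$};
\foreach \t in {1,2,3,4} \draw (\t,0.08)--(\t,-0.08) node[below] {\small $\t$};
\foreach \t in {1,2,3,4,5} \draw (0.03,\t)--(-0.03,\t) node[left] {\small $\t$};
\draw[very thick] (0,2)--(1,2)--(1.5,3)--(2,3)--(2.667,4)--(3,4)--(3.75,5)--(4,5);
\draw[dashed] (0,1)--(4,5);
\node at (2.9,1.6) {DGMRD};
\node at (1.2,4.3) {\small some market has several pure equilibria};
\end{tikzpicture}
\caption{\small The exact boundary $\Gamma$ (solid) and the DGMRD boundary (dashed). Condition (M) follows the solid line up to $1/\ell=1$ and the dashed line afterwards.}
\label{fig:frontier}
\end{figure}

Since $x\ell'=\g\ell-1-\ell$, the DGMRD property reads $\g\le1+1/\ell$. We have $1+t\le\Gamma(t)<2+t$, with equality on the left exactly at the positive integers (Figure~\ref{fig:frontier}). The integers enter because firms come in whole numbers. They are visible already in a standard family.

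\begin{example}
Let $\alpha=\tau+\xi$, where $\tau\ge0$ and $\xi$ is Pareto with tail $x^{-\beta}$ for $x\ge1$ and $\beta>1$. Then every market has a unique pure equilibrium if and only if
\[
\beta(1+\tau)\le\lfloor\beta\rfloor+1,
\]
whereas $\alpha$ is DGMRD only for $\tau=0$. To see this, note that $\g=0$ below $\tau+1$. Above $\tau+1$, we have $\g(x)=\beta x/(x-\tau)$ and $1/\ell=(1-1/\beta)\g$. For $\tau>0$, $\g$ decreases strictly from $\beta(1+\tau)$ to $\beta$. Put $j:=\lfloor\beta\rfloor$. The bound of Corollary~\ref{cor:frontier} holds for $\beta<\g\le j+1$. It fails for $\g$ slightly above $j+1$, because there $1/\ell<j$.
\end{example}

\section{Mixed Equilibria}\label{sec:mixed}
Against a random rival output, revenue can have several peaks even if $P$ is log-concave. For instance, let $P(x)=(1-x)_+$, and let the rival produce $0$ with probability $0.1$ and $0.8$ otherwise. Then expected revenue has local maxima at $0.14$ and $0.5$. So we cannot exclude mixing one firm at a time. Instead, we add up the incentives of all firms, with weights that are proportional to their expected markups.

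\begin{lemma}\label{lem:cov}
Let $P$ be any price function, and consider a properly mixed equilibrium in which the output of each active firm is bounded away from zero. For active $i$, put $\rho_i:=\ex[x_iq(X)]$, and let $\rho:=\sum_i\rho_i$ and $\bar p:=\ex P(X)$. Then $0<\rho_i<\bar p$, and for every
\begin{equation}\label{eq:interval}
w\in\Big[\frac{\rho}{\bar p},\ \frac{\rho}{\max_i\rho_i}\Big]
\end{equation}
we have $\ex\Psi_w(X)\ge0$ and $\cov\big(X,\Psi_w(X)\big)\ge0$. The covariance is positive if $\ex\Psi_w(X)=0$.
\end{lemma}
\begin{proof}
Discard the inactive firms. All random variables below are bounded. Let $G_i,B_i$ be the functions of Lemma~\ref{lem:foc} for firm $i$. By independence,
\begin{equation}\label{eq:indep}
\ex[P(X)\mid x_i]=G_i(x_i),\qquad \ex[q(X)\mid x_i]=B_i(x_i).
\end{equation}
Consider the set of firm $i$'s optimal outputs. On this set, by Lemma~\ref{lem:foc} and the convexity of $C_i$, the function $G_i$ is strictly decreasing, $B_i$ is positive, and $c_i(s):=G_i(s)-sB_i(s)$ is positive and non-decreasing. Hence $\rho_i>0$ and $\bar p-\rho_i=\ex c_i(x_i)>0$.

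Fix $w$ as in \eqref{eq:interval}, and put
\[
w_i:=\frac{w\rho_i}{\rho}\in(0,1],\qquad \kappa:=\ex\Psi_w(X)=\bar p-\frac\rho w\ge0 .
\]
The function
\[
\theta_i(s):=w_i\big(G_i(s)-\kappa\big)-sB_i(s)=c_i(s)-(1-w_i)G_i(s)-w_i\kappa
\]
is non-decreasing on the optimal outputs, and $\ex\theta_i(x_i)=w_i\rho/w-\rho_i=0$. Therefore $\ex[x_i\theta_i(x_i)]=\cov(x_i,\theta_i(x_i))\ge0$. By \eqref{eq:indep}, this says that
\begin{equation}\label{eq:single}
\ex\big[x_i(P(X)-\kappa)\big]\ge\ex\big[q(X)\,x_i^2/w_i\big].
\end{equation}
Since $\sum_iw_i=w$, the Cauchy--Schwarz inequality gives $\sum_ix_i^2/w_i\ge X^2/w$. Summing \eqref{eq:single} over $i$, we obtain $\ex[X(\Psi_w(X)-\kappa)]\ge0$, as claimed. If $\kappa=0$, then $w_i=\rho_i/\bar p<1$, so every $\theta_i$ is strictly increasing. Then \eqref{eq:single} is strict for a firm that randomizes.
\end{proof}

For $w=\rho/\bar p$, the lemma has a simple meaning. If outcomes are weighted by their price, then total output is \emph{negatively} correlated with the elasticity $1/\ell(X)$. DGMRD says that this elasticity is non-decreasing in output, so the two are incompatible. The other values of $w$ extend this argument to condition (M).

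\begin{theorem}\label{thm:mixed}
Let $P$ be a price function that satisfies \emph{(M)} and for which $xP(x)$ is bounded near $0$. Then every market has at most one equilibrium, and any equilibrium is pure. If $P$ is bounded, there is exactly one. In particular, every market has a unique equilibrium in mixed strategies if $\alpha$ is DGMRD, or if $P$ is a log-concave price function.
\end{theorem}
\begin{proof}
Suppose that there is a properly mixed equilibrium. If only one firm is active, it has two optimal outputs $0<s<s'<H$, and Lemma~\ref{lem:foc} gives $0<\Psi_1(s)\le\Psi_1(s')$. This contradicts (M).

So at least two firms are active, and each of them faces a rival output $Y$ that is almost surely positive. As $s\downarrow0$, the revenue $sP(s+Y)$ tends to $0$ almost surely, and it is at most $sP(s)$. By dominated convergence, expected profit tends to $0$. An active firm earns a positive profit, so its optimal outputs are bounded away from zero, and Lemma~\ref{lem:cov} applies.

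Take $w:=\max\{1,\rho/\bar p\}$, which lies in the interval \eqref{eq:interval}, and let $\kappa:=\ex\Psi_w(X)\ge0$. Let $x^*$ be the supremum of the set $\{x\in(0,nM]:\Psi_w(x)>\kappa\}$, or $0$ if this set is empty. By Lemma~\ref{lem:technical}(ii), $\Psi_w$ satisfies \eqref{eq:a}. Hence $\Psi_w>\kappa$ on $(0,x^*)$ and $\Psi_w\le\kappa$ on $(x^*,nM]$, and the last inequality is strict if $\kappa>0$. Consequently,
\[
\cov\big(X,\Psi_w(X)\big)=\ex\big[(X-x^*)(\Psi_w(X)-\kappa)\big]\le0 .
\]
If $\kappa=0$, this contradicts Lemma~\ref{lem:cov}. If $\kappa>0$, the integrand is negative unless $X=x^*$. But $X$ is a sum of independent variables that are not all constant, so it is not constant. The covariance is then negative, which again contradicts Lemma~\ref{lem:cov}.

Thus all equilibria are pure. The remaining claims follow from Lemma~\ref{lem:technical}, Lemma~\ref{lem:pure}(ii) and Theorem~\ref{thm:exact}. For the last one, note that a log-concave price function is bounded and DMRD.
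\end{proof}

Theorems~\ref{thm:exact} and~\ref{thm:mixed} also show that DMRD and DGMRD are themselves exact conditions, if uniqueness is to survive an increase in market size or a proportional reduction of residual demand. For $\theta\in(0,1]$, let $\alpha_\theta$ have the tail $\F\cdot(P/P(0))^{1/\theta-1}$, so that its mean residual demand is $\theta\m$ \citep{OD90}.

\begin{corollary}
In the model \eqref{eq:price}, the following statements hold, whether uniqueness refers to pure equilibria or to all equilibria.
\begin{enumerate}[itemsep=0cm,label=(\roman*)]
\item $\alpha$ is DMRD if and only if, for every $\tau\ge0$, every market with intercept $\alpha+\tau$ has a unique equilibrium.
\item $\alpha$ is DGMRD if and only if, for every $\theta\in(0,1]$, every market with intercept $\alpha_\theta$ has a unique equilibrium.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\alpha$ is DMRD, so is $\alpha+\tau$. If $\alpha$ is DGMRD, so is $\alpha_\theta$. In both cases Theorem~\ref{thm:mixed} applies. For the converses, let $0<x<y<H$. If $\m(y)>\m(x)$, choose an integer $k$ with $(y-x)/k<\m(y)-\m(x)$, and then $\tau\ge k\m(x)$. For $\alpha+\tau$, \eqref{eq:b} fails at the points $x+\tau$ and $y+\tau$. If $\ell(y)>\ell(x)$, choose an integer $k\ge1/\ell(x)$ and $\theta:=1/(k\ell(x))$. For $\alpha_\theta$, we get $\Lambda_k(x)=0<\Lambda_k(y)$, so \eqref{eq:b} fails. In both cases, by the proof of Theorem~\ref{thm:exact}, some market has two pure equilibria.
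\end{proof}

\begin{remark}\label{rem:gap}
For bounded $P$, uniqueness among all equilibria follows from (M) and requires $(\mathrm U_k)$ for all integers $k$. We do not know whether properly mixed equilibria can occur in between, that is, in the triangles of Figure~\ref{fig:frontier} to the right of $1/\ell=1$. The proof of Theorem~\ref{thm:mixed} excludes those for which the interval \eqref{eq:interval} contains an integer.
\end{remark}

\subsection{Unbounded Prices}
In the model \eqref{eq:price}, the price is bounded because $\ex\alpha<\infty$. Our last result shows that, for DGMRD price functions, the bound on revenue in Theorem~\ref{thm:mixed} is necessary. It applies to $P(x)=x^{-\gamma}$ whenever $1<\gamma<n$.

\begin{theorem}\label{thm:folk}
Let $P$ be a DGMRD price function for which $xP(x)$ is unbounded near $0$. Consider $n>1/\ell(0+)$ firms with the same constant marginal cost $c>0$. There is a unique pure equilibrium, in which each firm earns some $\pi^*>0$. For every $\pi>\pi^*$, there is a symmetric, properly mixed equilibrium in which each firm earns $\pi$.
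\end{theorem}
\begin{proof}
We have $(xP)'=P\cdot(1-1/\ell)$. If $\ell$ exceeded $1$ somewhere, revenue would be increasing near $0$, and hence bounded there. So $\ell\le1$, $n\ge2$, and $xP(x)\to\infty$ as $x\downarrow0$.

\emph{Step 1: the pure equilibrium.} The function $\Psi_n=P\cdot(1-1/(n\ell))$ tends to $\infty$ at $0$, is at most $P$, and satisfies \eqref{eq:a}. So there is $X^*\in(0,H)$ such that $\Psi_n(X^*)=c$, with $\Psi_n>c$ to its left and $\Psi_n<c$ to its right. By Lemma~\ref{lem:pure}, the outputs $x^*:=X^*/n$ form the unique pure equilibrium. For any positive outputs,
\begin{equation}\label{eq:identity}
\sum_i(x_i-x^*)\big(P(X)-x_iq(X)-c\big)=(X-X^*)\big(\Psi_n(X)-c\big)-q(X)\sum_i\Big(x_i-\frac Xn\Big)^2,
\end{equation}
and the right side is negative unless $x_i=x^*$ for all $i$.

\emph{Step 2: a subsidy for very small outputs.} Fix $\pi>\pi^*$, $M>x^*$ with $P(M)<c$, and $0<\varepsilon<\min\{x^*,M/2\}$. For a probability measure $\nu$ on $(0,M]$, let $u_\nu(s)$ be the expected profit from output $s$ when the $n-1$ rivals draw their outputs independently from $\nu$. Put $L:=\pi+cM$. For $\lambda\in[0,L]$, define
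\[
v(\nu,\lambda):=\max_{s\in[\varepsilon,M]}\big\{u_\nu(s)+\lambda(2-s/\varepsilon)_+\big\}.
\]
Consider pairs $(\nu,\lambda)$ with $\nu$ supported on $[\varepsilon,M]$. Assign to each pair all $(\nu',\lambda')$ such that $\nu'$ is supported on the maximizers above and $\lambda'$ maximizes $\lambda'\cdot(\pi-v(\nu,\lambda))$ over $[0,L]$. In the weak topology, the domain is a compact convex subset of a locally convex Hausdorff space, and this correspondence has a closed graph and non-empty convex values. Such a correspondence has a fixed point \citep{Fa52,Gl52}. Call it $(\nu_\varepsilon,\lambda)$, and let $v$ be its value. We claim that $v=\pi$.

If $v<\pi$, then $\lambda=L$. The output $\varepsilon$ then yields at least $L-c\varepsilon>\pi$, a contradiction.

If $v>\pi$, then $\lambda=0$, and $M$ is not a maximizer because it makes a loss. Let $x_1,\dots,x_n$ be independent with law $\nu_\varepsilon$. The one-sided arguments in the proof of Lemma~\ref{lem:foc}(ii) show that the conditional expectation of $P(X)-x_iq(X)-c$ given $x_i$ is zero if $x_i>\varepsilon$, and is non-positive if $x_i=\varepsilon<x^*$. So the left side of \eqref{eq:identity} has non-negative expectation. This forces $x_i=x^*$ almost surely, and hence $v=\pi^*<\pi$, a contradiction.

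We conclude that
\begin{equation}\label{eq:approx}
u_{\nu_\varepsilon}\le\pi\ \text{ on }[\varepsilon,M],\qquad
u_{\nu_\varepsilon}=\pi\ \text{ on }[2\varepsilon,M]\cap\operatorname{supp}\nu_\varepsilon .
\end{equation}

\emph{Step 3: removing the subsidy.} For $s\in[\varepsilon,M]$, consider the event that all rivals produce at most $s$. Then \eqref{eq:approx} gives
\[
\nu_\varepsilon\big((0,s]\big)^{n-1}\,sP(ns)\le\pi+cM .
\]
This also holds for $s<\varepsilon$, where the left side is zero. Since $sP(ns)\to\infty$ as $s\downarrow0$, the measures $\nu_\varepsilon$ are tight on $(0,M]$. Choose $\varepsilon_j\downarrow0$ such that $\nu_j:=\nu_{\varepsilon_j}$ converges weakly to a probability measure $\nu$ on $(0,M]$.

The function $P$ is bounded and uniformly continuous away from $0$, so $u_{\nu_j}(s_j)\to u_\nu(s)$ whenever $s_j\to s>0$. By \eqref{eq:approx}, $u_\nu\le\pi$ on $(0,M]$. The output $0$ and outputs above $M$ earn at most $0$. Every $s>0$ in the support of $\nu$ is a limit of points $s_j\in\operatorname{supp}\nu_j$, so \eqref{eq:approx} gives $u_\nu(s)=\pi$. Hence $\nu$ is a symmetric equilibrium with profit $\pi$. It is not pure, since $\pi\ne\pi^*$.
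\end{proof}

\end{document}
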